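\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Fe}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\fin}{~\rule{2mm}{2mm}}

\begin{document}
\title{The sharp error of the random index theorem for bivariate extremes of locally i.i.d.\ samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the size of a sample may depend on the observations, the limit law of its extremes depends on the joint law of samples of different sizes. For an i.i.d.\ sequence and an index $\nu_n$ with $\nu_n/n\to T>0$ in probability, the limit is a classical mixture. We determine what remains of this theorem when, for each $n$, only the ordered samples of sizes $n$ to $\lambda n$ are required to have the i.i.d.\ joint law. We consider pairs of extreme $m$-generalized order statistics with $k/(m+1)$ an integer, including ordinary order statistics, under the usual domain of attraction condition. For every $\lambda>1$ and every non-degenerate law of $T$, we construct such a sequence whose random extremes converge to a different distribution function. As $\lambda\to\infty$, the largest possible error of the limit at a given point is $(\Fe+o(1))/\sqrt{\log\lambda}$, where $\Fe$ is Fernique's functional of an explicit Gaussian process. If $\lambda n$ is replaced by $\psi(n)$ with $\psi(n)/n\to\infty$, the classical conclusion holds along a set of logarithmic density one. For non-degenerate $T$ it can still fail along the whole sequence, however fast $\psi$ grows. Examples are given for the maximum, the range and the midrange.
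\end{abstract}

\section{Introduction}

Generalized order statistics (GOS), due to Kamps (1995), place several models of ordered random variables (rv's) in one family. The $m$-GOS $X_{1:n}\le\dots\le X_{n:n}$ based on a continuous distribution function (df) $F$ have parameters $\gamma_r=k+(n-r)(m+1)$, where $k>0$ and $m>-1$. In this work $\ell=k/(m+1)$ is a positive integer. Ordinary order statistics (oos) are the case $m=0$, $k=1$. For integer $\ell$, the samples of all sizes are generated by one sequence $U_1,U_2,\dots$ of i.i.d.\ uniform rv's through
\begin{equation}\label{gos}
X_{r:n}=F_m^{-1}(U_{r:n+\ell-1}),\qquad 1\le r\le n,\qquad F_m=1-(1-F)^{m+1}.
\end{equation}

Suppose now that the sample size is a rv $\nu_n$. The extremes are known to converge to a mixture of the fixed-size limits in two situations:
\begin{enumerate}
\item The index is independent of the sample and $\nu_n/n$ converges weakly to a positive rv.
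\item The dependence between the index and the sample is arbitrary and $\nu_n/n$ converges in probability to a positive rv.
\end{enumerate}
For maxima, see Barndorff-Nielsen (1964) and Galambos (1987, Section 6.2). Abd Elgawad et al.\ (2017) studied the upper-upper (u-u), lower-lower (l-l) and lower-upper (l-u) pairs of extreme $m$-GOS in the first situation, and the u-u pair in the second (their Theorem 2.4).

The first situation involves only the law of the ordered sample of each fixed size, which is all that the definition of GOS prescribes. The second is treated through R\'enyi mixing, and the proof of mixing (Lemma 2.2 of that paper) uses the independence of the whole underlying sequence. This seems more than should be needed, because with high probability $\nu_n$ is within a bounded factor of $n$. It suggests the following weaker assumption.

\head{Definition 1.1.} Let $\psi(n)\ge n$ be integers. A sequence $(U_j)$ is {\it $\psi$-locally i.i.d.} if, for every $n\geq1$, the vector
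$$(U_{1:n},\dots,U_{n:n},\,U_{n+1},\dots,U_{\psi(n)})$$
has the same law as for i.i.d.\ uniform rv's. If $\psi(n)=\lfloor\lambda n\rfloor$ with $\lambda>1$, we say {\it $\lambda$-locally i.i.d.}

\medskip
For such a sequence, (\ref{gos}) still gives exact $m$-GOS of every size, and the ordered samples of sizes $n,\dots,\psi(n)$ have exactly their usual joint law.

The purpose of this paper is to find how far the theorem for a dependent index extends to these sequences. Theorem 2.1 shows that no finite $\lambda$ suffices when the limit of $\nu_n/n$ is non-degenerate. It gives the largest error of a limit df, which has order $(\log\lambda)^{-1/2}$, with its exact asymptotic constant. Theorem 2.2 treats $\psi(n)/n\to\infty$. The classical mixture is then the only possible limit of the whole sequence, but the possible subsequential limits are the same as if $\nu_n/n$ converged only weakly. Non-integer $\ell$ is not considered.

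The closest general results are those of Aldous (1978) and Berti et al.\ (2012), which concern random indexing under mixing or stable convergence and Anscombe-type conditions, and those of Silvestrov and Teugels (1998) on extremes with a dependent index. I know of no earlier estimate of the error under a local assumption such as Definition 1.1. Our examples are in the spirit of processes that mimic given marginals (Hamza and Klebaner, 2007) and of counterexamples under limited independence (Bradley and Pruss, 2009). They use the familiar device of periodic repetition with a random phase. The upper bound uses logarithmic averages, as in the almost sure limit theorems of Cheng et al.\ (1998) and Fahrner and Stadtm\"uller (1998). Berkes and Horv\'ath (2001) proved that such averages are asymptotically normal for maxima; the version needed here is proved below. The constant is given by a functional of Fernique (1976), for which see also van Handel (2025).

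Throughout, $H$ is the df of a positive finite rv, $\mu(g)=\int g\,d\mu$, and $c$ denotes constants that may change from line to line.

\section{Random bivariate extremes of locally i.i.d.\ samples}

Fix two distinct extremes, each of the form $X_{r:n}$ or $X_{n-r+1:n}$ with $r$ fixed. We assume the usual domain of attraction condition for each tail that occurs in the pair:
$$nF_m(c_nx+d_n)\to\rho(x),\qquad n\{1-F_m(a_ny+b_n)\}\to\kappa(y)^{m+1}.\eqno(i)$$
Here $\rho$ and $\kappa$ are the power or exponential functions of extreme value theory. Each maps an open interval continuously and strictly monotonically onto $(0,\infty)$. For the positive integer-valued index we consider the conditions
$$\nu_n/n\ \mbox{ converges weakly to } H,\eqno(ii)$$
$$\nu_n/n\ \mbox{ converges in probability to a rv } T \mbox{ with df } H.\eqno(ii)'$$
The dependence between $\nu_n$ and $(U_j)$ is never restricted.

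It is convenient to work on the uniform scale. With the $r$th lower extreme associate the coordinate $U_{r:j}$, of rank $r$. With the $r$th upper extreme associate $1-U_{j-R_r+1:j}$, of rank $R_r=\ell+r-1$. Let $M_j\in\Q=(0,\infty)^2$ be the vector of the two chosen coordinates, and let $q$ be the larger rank. Put $M_j=(1,1)$ for $j<q$ and $M(t)=M_{\lfloor t\rfloor}$. Both coordinates are non-increasing in $j$. Define
$$N_n=\nu_n+\ell-1,\qquad \mu_n=\mbox{the law of } nM_{N_n}.$$
Under $(ii)$ the laws $\mu_n$ are tight on $\Q$, by this monotonicity and the tightness of $jM_j$.

By $(i)$, the normalized pair of extremes is a function of $nM_{N_n}$. These functions converge locally uniformly to a coordinatewise monotone homeomorphism of $\Q$ onto an open rectangle $\mathcal R$. Hence the weak limit points of the normalized pair correspond one-to-one to the limit points $\mu$ of $\mu_n$. The value of the limit df at $(x,y)\in\mathcal R$ is $\mu(C_{x,y})$ for a quadrant $C_{x,y}$. For example, in the l-u case
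$$C_{x,y}=\{w:\ w_1\le\rho(x),\ w_2\ge\kappa(y)^{m+1}\}.$$

Let $\Pi^-$ and $\Pi^+$ be independent unit-rate Poisson processes on $(0,\infty)^2$. We call the coordinates of their points {\it time} and {\it level}. Define $M^*(t)\in\Q$ as follows: a lower (upper) coordinate of rank $a$ is the $a$th smallest level among the points of $\Pi^-$ (of $\Pi^+$) with time at most $t$. For i.i.d.\ $U_j$, the point sets $\{(j/n,nU_j)\}$ and $\{(j/n,n(1-U_j))\}$ converge jointly to $\Pi^-$ and $\Pi^+$. Thus $nM(nt)$ converges to $M^*(t)$ in finite-dimensional distributions (see Resnick, 1987, Chapters 3 and 4). The process
$$W(u)=e^uM^*(e^u),\qquad u\in\mathbb R,$$
is stationary. Let $\pi$ be the law of $W(0)$. The classical mixture is
\begin{equation}\label{mix}
\mu_H(B)=\int_0^\infty\pi(tB)\,dH(t).
\end{equation}
(For the l-u pair this is a mixture of products of gamma probabilities. The product of mixtures printed in Theorem 2.3 of Abd Elgawad et al.\ (2017) should be replaced by it.)

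We use two elementary properties of this model.
\begin{itemize}
\item[(P1)] The coordinates of $W(0)$ are partial sums of standard exponential rv's. Given the direction of $W(0)$, the logarithm of its length has a positive density, bounded by a constant depending only on $q$. The vector of logarithms of its coordinates has a density at most $ce^{-|z_1|-|z_2|}$.
\item[(P2)] For $h>0$, deleting all points with time at most $e^u$ changes $W(u+h)$ with probability at most $2qe^{-h}$. Indeed, on each side the times of the $q$ lowest points up to time $e^{u+h}$ are uniform on $(0,e^{u+h})$.
\end{itemize}

\subsection{Windows of bounded ratio}

Call a Borel set $C\subset\Q$ {\it admissible} if it meets every ray from the origin in an interval and $\ind_C$ is monotone in each coordinate, in a fixed direction for each. Call it {\it conic} if it differs from a cone by a $\pi$-null set. The quadrants $C_{x,y}$ are admissible and not conic.

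For admissible $C$, let $G$ be the continuous centered Gaussian process on $(0,\infty)$ with covariance
\begin{equation}\label{cov}
E\,G(t)G(t')=\int_{-\infty}^{\infty}{\rm Cov}\big(\ind\{W(0)\in tC\},\ind\{W(u)\in t'C\}\big)\,du .
\end{equation}
Its existence is part of Lemma 2.3. Fernique's functional of a process $Y$ is
$$\Fe(Y,H)=\sup E\,Y(T),$$
where the supremum is over all couplings of $Y$ with a rv $T$ having df $H$.

Let $\mathcal G_\lambda(H)$ be the class of all laws $\mu$ that arise as the weak limit of the whole sequence $\mu_n$, for some $\lambda$-locally i.i.d.\ sequence and some index satisfying $(ii)'$. It contains $\mu_H$.

\head{Theorem 2.1.} Let $C$ be admissible.
\begin{itemize}
\item[(a)] For fixed $C$ and $H$, and for either choice of sign,
$$\sup_{\mu\in\mathcal G_\lambda(H)}\pm\{\mu(C)-\mu_H(C)\}=\frac{\Fe(G,H)+o(1)}{\sqrt{\log\lambda}},\qquad\lambda\to\infty .$$
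\item[(b)] For all $\lambda>1$ and $\mu\in\mathcal G_\lambda(H)$ we have $|\mu(C)-\mu_H(C)|\le c/\sqrt{\log\lambda}$, where $c$ depends only on $q$.
\item[(c)] If $H$ is degenerate or $C$ is conic, then $\mu(C)=\mu_H(C)$ for all $\lambda>1$ and $\mu\in\mathcal G_\lambda(H)$. In every other case $\Fe(G,H)>0$.
\end{itemize}

\head{Remark 2.1.} On the logarithmic scale a window has length $L=\log\lambda$. An average over one window fluctuates by order $L^{-1/2}$, and $T$ can at best be correlated with this fluctuation. The bound is attained by repeating almost the same fluctuation in all later windows. We do this by changing only the order of arrival of an i.i.d.\ sequence.

\head{Proof of the upper bounds in (a) and (b).} We need three lemmas. The first uses the fact that, for any measurable $\varphi:\mathbb R\to[0,1]$ and any $t,A>0$,
\begin{equation}\label{shift}
\Big|\frac1A\int_0^A\varphi(u+\log t)\,du-\frac1A\int_0^A\varphi(u)\,du\Big|\le\min\Big(1,\frac{|\log t|}{A}\Big).
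\end{equation}
This can be applied pathwise, whatever the dependence between a random $\varphi$ and a random $t$. A {\it test function} will mean a function $g:\Q\to[0,1]$ that is Lipschitz in logarithmic coordinates.

\head{Lemma 2.1.} Let $(U_j)$ be $\psi$-locally i.i.d., with $\psi(n)\ge\lfloor\lambda n\rfloor$ for large $n$, and assume $(ii)'$. Let $0<2\delta<\log\lambda$, and let $T'$ be a positive rv with $P(|\log(T'/T)|>\delta/2)\le\delta$. Then, for every test function $g$ and with $n=\lfloor e^u\rfloor$,
$$\limsup_{A\to\infty}\frac1A\int_0^AE\big|g(nM_{N_n})-g(e^uM(T'e^u))\big|\,du\le(4q+1)\delta .$$

\noindent{\bf Proof.} Let $\chi(u)$ be the indicator of $M(e^{u-\delta})\ne M(e^{u+\delta})$. For large $u$ its expectation is the same as for an i.i.d.\ sequence. A change requires one of the $q$ smallest or $q$ largest values to be new, so $\limsup_uE\chi(u)\le2q(1-e^{-2\delta})\le4q\delta$.

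Outside an event of probability $\delta+o(1)$ we have $T'e^{u-\delta}\le N_n\le T'e^{u+\delta}$. By monotonicity, $M_{N_n}$ then equals $M(T'e^u)$ unless $\chi(u+\log T')=1$. Apply (\ref{shift}) to $\chi$, take expectations and use $ne^{-u}\to1$.\fin

\head{Lemma 2.2.} Let $\mu\in\mathcal G_\lambda(H)$ and $L=\log\lambda$. There is a coupling of $W$ with a rv $T$ having df $H$ such that, for all Borel sets $B$,
\begin{equation}\label{rep}
\mu(B)=E\,\frac1L\int_0^L\ind\{W(u)\in TB\}\,du .
\end{equation}

\noindent{\bf Proof.} Consider the random probability measures
$$O_v(g)=\frac1L\int_v^{v+L}g(e^uM(e^u))\,du,\qquad O(g)=\frac1L\int_0^Lg(W(u))\,du .$$
Apart from a set of $u$ of length $o(1)$, the sample sizes in $O_v$ lie between $\lfloor e^v\rfloor$ and $\lambda\lfloor e^v\rfloor$. By Definition 1.1 and bounded convergence, all moments of $O_v(g)$ converge to those of $O(g)$ as $v\to\infty$, for every bounded continuous $g$. Hence $O_v\to O$ in law.

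Let $V_A$ be uniform on $[0,A]$ and independent of everything else. Use Lemma 2.1 with $T'=T$ and $\delta\downarrow0$, and then (\ref{shift}). For every test function $g$ this gives, as $A\to\infty$,
\begin{align*}
\frac1A\int_0^A\mu_{\lfloor e^u\rfloor}(g)\,du&=E\,\frac1A\int_0^Ag\big(e^uM(e^u)/T\big)\,du+o(1)\\
&=E\int g(w/T)\,O_{V_A}(dw)+o(1).
\end{align*}
The left side tends to $\mu(g)$. The pairs $(O_{V_A},T)$ are tight, so along a subsequence they converge in law to a coupling of $O$ with a rv having df $H$. The map $(O,t)\mapsto\int g(w/t)\,O(dw)$ is bounded and continuous. Thus $\mu(g)=E\int g(w/T)\,O(dw)$ under this coupling. Extend the coupling from $O$ to $W$ by conditional distributions. Test functions determine a measure, so (\ref{rep}) follows.\fin

\medskip
For a Borel set $B$ put
$$Z_L[B]=\frac1{\sqrt L}\int_0^L\big(\ind\{W(u)\in B\}-\pi(B)\big)\,du,\qquad Z_L(t)=Z_L[tC].$$
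Whenever (\ref{rep}) holds, (\ref{mix}) gives
\begin{equation}\label{err}
\mu(C)-\mu_H(C)=L^{-1/2}\,E\,Z_L(T).
\end{equation}
For a finite partition $\mathcal P$ of $(0,\infty)$ into intervals, let ${\rm osc}_{\mathcal P}Y$ be the supremum of $|Y(t)-Y(t')|$ over pairs $t,t'$ in the same cell.

\head{Lemma 2.3.} Let $C$ be admissible.
\begin{itemize}
\item[(1)] As $L\to\infty$, the finite-dimensional laws of $Z_L$ converge to those of $G$ in the Wasserstein distance of order one.
\item[(2)] $E\sup_t|Z_L(t)|\le c$ for $L\ge1$, where $c$ depends only on $q$.
\item[(3)] For every $\varepsilon>0$ there is a partition $\mathcal P$ with $\limsup_LE\,{\rm osc}_{\mathcal P}Z_L\le\varepsilon$ and $E\,{\rm osc}_{\mathcal P}G\le\varepsilon$.
\end{itemize}

\noindent{\bf Proof.} {\it Moments.} Let $\pi(B)\le b\le1$ and $f_u=\ind\{W(u)\in B\}-\pi(B)$. Split a product of at most four factors $f_u$ into an earlier and a later group, separated by a gap $h$. The covariance of the two groups is at most $cb$ in absolute value, since $|f_u|\le1$ and $E|f_u|\le2b$. It is also at most $ce^{-h}$, since the deletion in (P2) makes the groups independent. So it is at most $cb^{3/4}e^{-h/4}$.

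For four ordered times with gaps $h_1,h_2,h_3$, split at the largest gap $h^*$. This gives
$$|Ef_{u_1}f_{u_2}f_{u_3}f_{u_4}|\le cb^{3/4}e^{-h^*/4}+cb^{3/2}e^{-(h_1+h_3)/4}.$$
Integration yields
\begin{equation}\label{four}
E\,Z_L[B]^4\le c\,(b^{3/2}+b^{3/4}/L).
\end{equation}

{\it Normal limit.} Let $W^R(u)$ be computed from the points with time in $(e^{u-R},e^u]$ only, and let $f$ be bounded. The integrals of $f(W^R(u))$ over successive unit intervals form a bounded, stationary, finitely dependent sequence. Such a sequence obeys the central limit theorem (Hoeffding and Robbins, 1948). By (P2), the covariance at lag $h$ of $f(W(u))-f(W^R(u))$ is at most $c\min(e^{-R},e^{-h})$ in absolute value. The integral of this difference over $[0,L]$ therefore has variance at most $cL(1+R)e^{-R}$. Letting $L\to\infty$ and then $R\to\infty$, we obtain finite-dimensional convergence to a Gaussian process with covariance (\ref{cov}). Together with (\ref{four}), this proves (1).

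The covariance bound and (P1) also give
$$E(G(t)-G(t'))^2\le c\,\pi(tC\triangle t'C)^{3/4}\le c\,|\log(t/t')|^{3/4}.$$
Thus $G$ has a continuous version.

{\it Chaining.} Let $\alpha(w)\le\beta(w)$ be the endpoints of the interval $\{t>0:w\in tC\}$, with $\alpha=\beta=0$ if its interior is empty. Both functions are homogeneous of degree one. By (P1), their laws under $\pi$ have no atoms in $(0,\infty)$. On $[0,L]$ the path of $W$ consists of finitely many radial segments. Hence, for all $t$,
\begin{equation}\label{ab}
Z_L(t)=Z_L[\alpha\le t]-Z_L[\beta\le t].
\end{equation}
It suffices to treat the first term. Choose nested partitions $\mathcal P_j$ of $(0,\infty)$ into $2^j$ intervals $I$ with $\pi(\alpha\in I)\le2^{-j}$, by repeated bisection. Put $\Delta_j=\max_{I\in\mathcal P_j}|Z_L[\alpha\in I]|$. Bounding the fourth power of a maximum by a sum, we get from (\ref{four})
$$E\Delta_j\le c\,(2^{-j/8}+2^{j/16}L^{-1/4}).$$
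Take $J$ with $L\le2^J<2L$. If $I'$ is a subinterval of a cell of $\mathcal P_J$, then monotonicity of the occupation time gives $|Z_L[\alpha\in I']|\le\Delta_J+L^{-1/2}$. For $j\le J$, an initial segment of a cell of $\mathcal P_j$ is the disjoint union of one such $I'$ and at most one cell from each of $\mathcal P_{j+1},\dots,\mathcal P_J$. The expected oscillation of $t\mapsto Z_L[\alpha\le t]$ over $\mathcal P_j$ is therefore at most
$$2\Big(\sum_{i=j+1}^JE\Delta_i+E\Delta_J+L^{-1/2}\Big)\le c\,(2^{-j/8}+L^{-3/16}).$$
The case $j=0$, with (\ref{four}) applied to $\{\alpha\le1\}$, proves (2). For (3), take $j$ large and use the common refinement of the partitions for $\alpha$ and $\beta$. The bound passes to $G$ on finite sets by (1), and then on $(0,\infty)$ by continuity and monotone convergence.\fin

\medskip
Now fix $\varepsilon$ and $\mathcal P$ as in (3), and choose one point in each cell, say $t_1,\dots,t_d$. Let $T^\circ$ be the chosen point in the cell of $T$, and let $H^\circ$ be its df. Any coupling with $T^\circ$ extends to a coupling with $T$, so
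\begin{equation}\label{disc}
|\Fe(Y,H)-\Fe(Y,H^\circ)|\le E\,{\rm osc}_{\mathcal P}Y .
\end{equation}
Moreover, $\Fe(Y,H^\circ)$ is Lipschitz in the law of $(Y(t_i))_{i\le d}$ for the Wasserstein distance, because $|Y(T^\circ)-Y'(T^\circ)|\le\max_i|Y(t_i)-Y'(t_i)|$. By Lemma 2.3 and the symmetry of $G$, it follows that $\Fe(\pm Z_L,H)\to\Fe(G,H)$. With (\ref{err}), this is the upper bound in (a). Part (b) follows from (\ref{err}) and (2) when $L\ge1$, and is trivial when $L<1$.\fin

\head{Proof of the lower bound in (a).} Fix $K>0$ and an integer $p\ge2$. For $h=0,\dots,p-1$, consider the time strip $(e^{hK},e^{(h+1)K}]$, of length $D_h$. Write the time of the $i$th lowest point of $\Pi^-$ in this strip as $e^{hK}+D_h\tau_{h,2i-1}$, and that of the $i$th lowest point of $\Pi^+$ as $e^{hK}+D_h\tau_{h,2i}$. We call $\tau=(\tau_{h,i})$ the {\it tags}. They are i.i.d.\ uniform on $(0,1)$. They are independent of the remaining data, namely the levels in the strips and the points outside the strips. A {\it tag coupling} is a coupling of $T$ with $\Pi^\pm$ in which the pair $(T,\tau)$ is independent of these remaining data.

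\head{Lemma 2.4.} Given a tag coupling, there is a $\lambda$-locally i.i.d.\ sequence, with $\log\lambda=(p-1)K$, that has the following property. If $\nu_n$ is a function of $T$ with $\nu_n/n\to T$ a.s., then $\mu_n$ converges weakly to the law (\ref{rep}) with $L$ replaced by $pK$.

\noindent{\bf Proof.} Take an i.i.d.\ uniform sequence $(U_j')$ and a phase $\theta$ uniform on $[0,pK)$, independent of each other and of $(T,\tau)$. Divide the positive integers into the blocks
$$B_h=\{j:\ hK<\log j-\theta\le(h+1)K\},\qquad h\in\mathbb Z .$$
List the values $U'_j$, $j\in B_h$, in the order smallest, largest, second smallest, second largest, and so on. Give the $i$th value in this list the tag $\tau_{h\bmod p,\,i}$. Define $(U_j)_{j\in B_h}$ to be the same values, arranged in increasing order of their tags.

{\it The sequence is locally i.i.d.} Condition on $\theta$. The interval $[n,\lambda n]$ meets at most $p$ consecutive blocks, and these use independent rows of $\tau$. Every other block lies entirely before $n$ or entirely after $\lambda n$. Undoing the rearrangement in the other blocks therefore does not alter the vector in Definition 1.1. After this is done, the only blocks that have been rearranged are in independent uniformly random orders, independent of $(U'_j)$. The resulting sequence is i.i.d., as required.

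{\it The limit exists.} Condition on $(T,\tau)$, so that $N=N_n$ is deterministic and tends to infinity. The residue $\sigma$ of $\log N-\theta$ modulo $pK$ is uniform. Condition also on $\sigma$, and suppose $hK<\sigma<(h+1)K$. The block containing $N$ consists of the integers in $(Ne^{hK-\sigma},Ne^{(h+1)K-\sigma}]$, and it uses row $h$ of the tags.

The first $N$ observations are all the values before this block, together with the values in the block that have the smallest tags. By the strong law of large numbers, for almost every $(\tau,\sigma)$ and each fixed $i$, the $i$th listed value is eventually included if
$$\tau_{h,i}<(e^\sigma-e^{hK})/D_h,$$
and eventually excluded otherwise. Infinitely many odd and infinitely many even $i$ satisfy this inequality, so only finitely many listed values affect $M_N$.

Multiply the distances of the values from $0$ and from $1$ by $Ne^{-\sigma}$. The values before the block then converge to two Poisson processes of rate $e^{hK}$. The values in the block converge to two Poisson processes of rate $D_h$, and the four limits are independent. Hence the conditional law of $NM_N$ tends to that of $W(\sigma)$ given $\tau$. Since $n/N\to1/T$, bounded convergence completes the proof.\fin

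\medskip
The next lemma shows that the tags almost determine $Z_{pK}$, so that little is lost by using only tag couplings.

\head{Lemma 2.5.} For every $t>0$ there is a function $\hat Z(t)$ of $\tau$ such that
$$E|Z_{pK}(t)-\hat Z(t)|\le c\sqrt{p/K}.$$

\noindent{\bf Proof.} Consider the first strip and $0<u<K$. On either side, the levels in this strip are $S_i/D_0$, where the $S_i$ are partial sums of standard exponential rv's independent of $\tau$. For a coordinate of rank $a$, let $I$ be the $a$th index $i$ for which the $i$th lowest point of the strip on that side has time at most $e^u$. Then $I$ is a function of $\tau$. Define the corresponding coordinate of $\hat W(u)$ to be $e^uI/D_0$. By (P2), outside an event of probability $2qe^{-u}$, both coordinates of $W(u)$ are of the form $e^uS_I/D_0$.

Put $\epsilon=e^{-(K-u)/4}$. Each point of the strip has time at most $e^u$ with probability $(e^u-1)/(e^K-1)\le\epsilon^4$. Thus $P(I\le\epsilon^{-3})\le\epsilon$. Chebyshev's inequality, applied conditionally on $I$, now gives
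$$P(|S_I/I-1|>\epsilon)\le2\epsilon .$$
So, if $\epsilon\le1/2$, the logarithmic coordinates of $W(u)$ and $\hat W(u)$ differ by at most $2\epsilon$, except with probability $c(e^{-u}+\epsilon)$.

Work in logarithmic coordinates, and let $\mathbf d\in\{-1,1\}^2$ give the directions in which $\ind_{tC}$ increases. Suppose that $\ind_{tC}$ differs at $z$ and at a point within $2\epsilon$ of $z$ in each coordinate. Then it differs at $z-2\epsilon\mathbf d$ and $z+2\epsilon\mathbf d$. On each line parallel to $\mathbf d$, the points $z$ with this last property form a segment of length at most $c\epsilon$. By (P1), they have probability at most $c\epsilon$. We conclude that
$$P\big(\ind\{W(u)\in tC\}\ne\ind\{\hat W(u)\in tC\}\big)\le c\,(e^{-u}+e^{-(K-u)/4}),$$
and this is trivial for $\epsilon>1/2$.

The integral of this bound over $(0,K)$ is at most $c$. By scaling, the same holds in each of the $p$ strips. Define $\hat Z(t)$ by replacing $W$ with $\hat W$ in $Z_{pK}(t)$. The expected error is at most $cp/\sqrt{pK}$.\fin

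\medskip
Given $L=\log\lambda$, choose $p=\lceil L^{1/3}\rceil+1$ and $K=L/(p-1)$. Then $pK/L\to1$ and $p/K\to0$. Fix $\varepsilon$, $\mathcal P$ and $t_1,\dots,t_d$ as before. By Lemmas 2.3 and 2.5, the vector $(\hat Z(t_i))_{i\le d}$ converges to $(G(t_i))_{i\le d}$ in the Wasserstein distance. In view of (\ref{disc}), we can couple $T^\circ$ with $\tau$ so that
$$E\,\hat Z(T^\circ)\ge\Fe(G,H)-\varepsilon-o(1).$$
Extend this to a tag coupling of a rv $T$ with df $H$. Lemmas 2.3 and 2.5 then give
$$E\,Z_{pK}(T)\ge\Fe(G,H)-2\varepsilon-o(1).$$
Apply Lemma 2.4 with $\nu_n=\lceil nT\rceil$, and use (\ref{err}) with $pK$ in place of $L$. Since $\varepsilon$ is arbitrary, this proves the lower bound for the sign $+$. For the sign $-$, use $-\hat Z$ and the symmetry of $G$.\fin

\head{Proof of (c).} If $H$ is degenerate, then $EZ_L(T)=0$. By (P1), $C$ is conic exactly when $\alpha,\beta\in\{0,\infty\}$ almost everywhere. In that case (\ref{ab}) shows that $Z_L(t)$ does not depend on $t$, and again $EZ_L(T)=0$. The first assertion now follows from (\ref{err}). For the second we need one more lemma.

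\head{Lemma 2.6.} Let $f$ be bounded, with $\pi(f)=0$ and $\pi(f^2)>0$. Then
$$\varsigma^2=\int_{-\infty}^\infty Ef(W(0))f(W(u))\,du>0 .$$

\noindent{\bf Proof.} Let $\mathcal A_u$ be generated by the points with time at most $e^u$. Let $V(u)$ be $e^u$ times the vector of the $q$ lowest levels on each side among these points. Then $V$ is a stationary Markov process for this filtration. By (P2), $\|E[f(W(h))\mid\mathcal A_0]\|_2\le ce^{-h/2}$. Hence
$$\phi(V(u))=\int_0^\infty E[f(W(u+h))\mid\mathcal A_u]\,dh$$
defines a square integrable function $\phi$. The process
$$\xi_u=\phi(V(u))-\phi(V(0))+\int_0^uf(W(h))\,dh$$
is a martingale with stationary increments. So $E\xi_u^2$ is linear in $u$, and letting $u\to\infty$ shows that $E\xi_u^2=\varsigma^2u$.

Suppose $\varsigma=0$. Then $|\phi(V(u))-\phi(V(0))|\le u\|f\|_\infty$ a.s.\ for every $u>0$. Write $v'\ll v$ if every coordinate of $v'$ is smaller than every coordinate of $v$. Given $V(0)=v$, the law of $V(u)$ has a positive density on the states $v'\ll v$, because such states are produced by the points with time in $(1,e^u]$. Letting $u\downarrow0$ along a sequence, we get $\phi(v')=\phi(v)$ for almost every pair with $v'\ll v$. Any two states $v$ share a set of such $v'$ of positive measure, so $\phi$ is a.e.\ constant. It follows that $\int_0^uf(W(h))\,dh=0$ for all $u$, a.s. Thus $f=0$ $\pi$-a.e., a contradiction.\fin

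\medskip
Let $C$ be non-conic and let $t\ne t'$ be positive points of the support of $H$. The function $\ind_{tC}-\ind_{t'C}$ is not a.e.\ equal to $1$ or to $-1$, since dilations preserve $\pi$-null sets. It is not a.e.\ zero either. Otherwise the interval cut from almost every ray would be invariant under a non-trivial dilation, and $C$ would be conic. By Lemma 2.6, $G(t)-G(t')$ is non-degenerate.

Take small disjoint neighborhoods $B$ and $B'$ of $t$ and $t'$, and put
\begin{equation}\label{omega}
\omega=\frac{\ind_B}{P(T\in B)}-\frac{\ind_{B'}}{P(T\in B')} .
\end{equation}
Since $G$ is continuous in $L^2$, the centered normal rv $Y=\int\omega G\,dH$ is non-degenerate. For small $\varepsilon>0$, the density $1+\varepsilon\,\omega(T)\,{\rm sign}\,Y$ with respect to the independent coupling defines another coupling of $G$ and $T$. Under it, $EG(T)=\varepsilon E|Y|>0$. This completes the proof of Theorem 2.1.\fin

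\head{Corollary 2.1.} Assume $(i)$. Let $H$ be non-degenerate, $\lambda>1$ and $(x,y)\in\mathcal R$. For any u-u, l-l or l-u pair, there are a $\lambda$-locally i.i.d.\ sequence and a rv $T$ with df $H$ such that, for $\nu_n=\lceil nT\rceil$, the normalized pair converges weakly to a df that differs at $(x,y)$ from the classical mixture.

\noindent{\bf Proof.} The set $C_{x,y}$ is not conic. By (c), the construction in the proof of (a) gives a non-zero error for all large $\lambda'$. If $\lambda'\ge\lambda$, a $\lambda'$-locally i.i.d.\ sequence is also $\lambda$-locally i.i.d.\fin

\subsection{Windows of unbounded ratio}

Suppose now that $\psi(n)/n\to\infty$. For every $\delta>0$ and all large $n$, the samples with sizes in $[\delta n,n/\delta]$ then have exactly the i.i.d.\ joint law.

For comparison, let $\mathcal C(H)$ be the set of all weak limit points of $\mu_n$ that can occur when $(U_j)$ is i.i.d.\ and the arbitrarily dependent index satisfies only $(ii)$. Recall that a set $D$ of positive integers has logarithmic density one if $\sum_{j\in D,\,j\le n}1/j\sim\log n$.

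\head{Theorem 2.2.} Let $\psi(n)/n\to\infty$.
\begin{itemize}
\item[(a)] If $(U_j)$ is $\psi$-locally i.i.d.\ and $(ii)'$ holds, then $\mu_n\to\mu_H$ weakly along a set of logarithmic density one, and every limit point of $\mu_n$ belongs to $\mathcal C(H)$.
\item[(b)] There are a $\psi$-locally i.i.d.\ sequence and an index satisfying $(ii)'$ for which every member of $\mathcal C(H)$ is a limit point of $\mu_n$. If $H$ is non-degenerate, this sequence $\mu_n$ does not converge.
\end{itemize}

\head{Proof of (a).} Fix a test function $g$ and $\delta>0$. Choose $T'$ as in Lemma 2.1 with finitely many values $t_1,\dots,t_d$. Put
$$g_t(w)=g(w/t),\qquad f_i(u)=g(e^uM(t_ie^u))-\pi(g_{t_i}).$$
Let $s_i(u)$ be the sign of $E[\ind\{T'=t_i\}f_i(u)]$. For fixed $L$,
\begin{align*}
\int_v^{v+L}\big|E[\ind\{T'=t_i\}f_i(u)]\big|\,du&\le\Big\|\int_v^{v+L}s_i(u)f_i(u)\,du\Big\|_2\\
&\le\Big(\int_v^{v+L}\!\!\int_v^{v+L}|Ef_i(u)f_i(u')|\,du\,du'\Big)^{1/2}.
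\end{align*}
For large $v$, the last expectations are those of an i.i.d.\ sequence. By the Poisson limit and (P2), the upper limit of the right side as $v\to\infty$ is at most $c\sqrt L$. Also $|E\pi(g_{T'})-\mu_H(g)|\le c\delta$, where $c$ now depends on $g$. Lemma 2.1 therefore gives
$$\limsup_{A\to\infty}\frac1A\int_0^A|\mu_{\lfloor e^u\rfloor}(g)-\mu_H(g)|\,du\le c\delta+\frac{cd}{\sqrt L}.$$
Let $L\to\infty$ and then $\delta\to0$.

Take a countable convergence-determining family $g^{(1)},g^{(2)},\dots$ of test functions. We have shown that the bounded non-negative sequence $\sum_i2^{-i}|\mu_n(g^{(i)})-\mu_H(g^{(i)})|$ has logarithmic mean zero. By Markov's inequality and a diagonal choice, it tends to zero along a set of logarithmic density one.

For the second assertion, choose $j_n=o(n)$ with $\psi(j_n)/n\to\infty$. The vector $(M_j)_{j_n\le j\le\psi(j_n)}$ has the i.i.d.\ law. On a space carrying an i.i.d.\ sequence, define an index whose conditional law given the corresponding vector is that of $\nu_n$. This index has the same law as $\nu_n$, so it satisfies $(ii)$. The resulting law of the extremes differs from $\mu_n$ in total variation by at most $P(N_n\notin[j_n,\psi(j_n)])$, which tends to zero.\fin

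\head{Proof of (b).} Let $\eta_1,\eta_2,\dots$ run through a countable dense subset of $\mathcal C(H)$, taking each value infinitely often. Choose recursively integers $e_i<n_i<e_i'$, an i.i.d.\ sequence $U^{(i)}$ and an index $\nu^{(i)}$ as follows. First take
$$e_i>\max_{j\le e'_{i-1}}\psi(j),\qquad e_0'=1 .$$
By the definition of $\mathcal C(H)$, we can then take $n_i>ie_i$, $U^{(i)}$ and $\nu^{(i)}$ so that the laws of $\nu^{(i)}/n_i$ and $n_iM^{(i)}_{\nu^{(i)}+\ell-1}$ are within $1/i$ of $H$ and $\eta_i$, respectively, in the Prokhorov distance. Here $M^{(i)}$ is formed from $U^{(i)}$. Finally put $e_i'=(i+1)n_i$.

By Skorokhod's representation and conditional distributions, all these variables can be placed on one space so that $\nu^{(i)}/n_i\to T$ a.s., where $T$ has df $H$. Put $\nu_{n_i}=\nu^{(i)}$, and put $\nu_n=\lceil nT\rceil$ for all other $n$. Then $(ii)'$ holds.

Take a further independent i.i.d.\ uniform sequence. In each block $(e_i,e_i']$, rearrange its values so that they have the same relative order as $U^{(i)}$ has there. Call the result $(U_j)$. Each window $[n,\psi(n)]$ meets at most one block, so $(U_j)$ is $\psi$-locally i.i.d.\ by the argument of Lemma 2.4.

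We compare the lower extremes of $U$ and $U^{(i)}$ at time $N_{n_i}$; the upper extremes are treated in the same way. For small $\delta$ and large $i$, we have $\delta n_i\le N_{n_i}\le n_i/\delta$ with probability close to one. Since $e_i/n_i\to0$, with probability tending to one the $q$ smallest of the first $\lfloor\delta n_i\rfloor$ values of each sequence lie in the block. On these events, the $q$ smallest values at time $N_{n_i}$ occupy the same positions in both sequences and have the same ranks within the block.

Since $n_i/e_i'\to0$, these ranks exceed any fixed $j_0$ with probability tending to one. The order statistics of a uniform sample of size $b$ are jointly distributed as $S_j/S_{b+1}$, $1\le j\le b$. By the strong law, the ratios of the $j$th smallest block values of the two sequences are therefore close to one for all $j\ge j_0$, with probability close to one when $j_0$ is large. Thus the coordinatewise ratios of $M_{N_{n_i}}$ and $M^{(i)}_{N_{n_i}}$ tend to one in probability. By tightness, the distance between $\mu_{n_i}$ and $\eta_i$ tends to zero. The set of limit points of $\mu_n$ is closed, so it contains $\mathcal C(H)$.

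Clearly $\mu_H\in\mathcal C(H)$. It remains to find a second member when $H$ is non-degenerate. Choose disjoint compact intervals $B,B'\subset(0,\infty)$ of positive $H$-mass, with $B$ to the left of $B'$, and define $\omega$ by (\ref{omega}). Let $g$ be bounded, continuous and strictly increasing in each coordinate. For an i.i.d.\ sequence put
$$Y_n=\int\omega(t)\,g(nM_{\lceil nt\rceil+\ell-1})\,dH(t),\qquad Y=\int\omega(t)\,g(M^*(t))\,dH(t).$$
Then ${\rm Var}\,Y_n\to{\rm Var}\,Y$. We have $Y=0$ if $M^*$ is constant on $[\min B,\max B']$, and $Y>0$ if $M^*$ jumps between $B$ and $B'$. Both events have positive probability, so ${\rm Var}\,Y>0$.

For small fixed $\varepsilon>0$, couple a rv $T_n$ having df $H$ with the sequence through the density $1+\varepsilon\,\omega(T_n)(Y_n-EY_n)$ with respect to the independent coupling. The index $\lceil nT_n\rceil$ satisfies $(ii)$ and gives $\mu_n(g)\to\mu_H(g)+\varepsilon\,{\rm Var}\,Y$. Any of its limit points is a member of $\mathcal C(H)$ other than $\mu_H$.\fin

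\section{Illustrative examples}

In this section we take oos. The last two examples use $H(z)=1-e^{-z}$, which corresponds to a geometric sample size with mean $n$, as in Section 3 of Abd Elgawad et al.\ (2017).

\head{Example 3.1 (Pareto distribution).} Let $F(x)=1-1/x$ for $x\ge1$. The limit df of $X_{\nu_n:\nu_n}/n$ at $x>0$ corresponds to the admissible set $C=\{w_1\ge1/x\}$, where $w_1$ is the upper coordinate of rank one. Put $a=t/x$ and $b=t'/x$, with $t\le t'$. The two events in (\ref{cov}) say that two rectangles of areas $a$ and $b$ contain no point of $\Pi^+$. Their intersection has area $\min(ae^u,a,be^{-u})$. Therefore
$$E\,G(t)G(t')=e^{-a-b}\Big\{(e^a-1)\log\frac ba+2\int_0^a\frac{e^z-1}{z}\,dz\Big\}.$$
Let $T$ take the values $1$ and $2$ with equal probabilities. The best coupling selects the larger of $G(1)$ and $G(2)$, so
$$\Fe(G,H)=\sqrt{{\rm Var}(G(1)-G(2))/(2\pi)},$$
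where in this formula $\pi$ is the usual constant. At $x=1$ the variance is about $0.1106$, and $\Fe(G,H)\approx0.1327$. The classical value of the limit df is $(e^{-1}+e^{-2})/2\approx0.2516$. Over $\lambda$-locally i.i.d.\ sequences, the largest deviation from this value in either direction is asymptotic to $\Fe(G,H)/\sqrt{\log\lambda}$.

\head{Example 3.2 (exponential distribution).} Let $F$ be standard exponential. The classical limit of $X_{\nu_n:\nu_n}-\log n$ is the logistic df, whose value at $0$ is $1/2$. For the sequence in Theorem 2.2(b), however,
$$\liminf_{n\to\infty}P(X_{\nu_n:\nu_n}\le\log n)=0,\qquad\limsup_{n\to\infty}P(X_{\nu_n:\nu_n}\le\log n)=1 .$$
To see this, take an i.i.d.\ sample and let $\zeta_n$ be the first time an observation exceeds $\log n$. Then $H(\zeta_n/n)$ is asymptotically uniform. For $0<\varepsilon<1$, both indices
$$\nu_n^\pm=1+\big\lfloor nH^{-1}\big((H(\zeta_n/n)\pm\varepsilon)\bmod1\big)\big\rfloor$$
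satisfy $(ii)$. The maximum at time $\nu_n^\pm$ is at most $\log n$ exactly when $\nu_n^\pm<\zeta_n$. These probabilities tend to $\varepsilon$ and $1-\varepsilon$, respectively.

The corresponding limit laws have no atom at $0$. Indeed, the indices divided by $n$ are tight, and the chance that one of the first $Rn$ observations is within $\delta$ of $\log n$ is $O(R\delta)$. So $\mathcal C(H)$ contains laws whose df's for the maximum are continuous at $0$ and take there the values $\varepsilon$ and $1-\varepsilon$. Theorem 2.2(b) gives the assertion.

\head{Example 3.3 (standard normal distribution).} Take the minimum and the maximum, with the usual constants $a_n$ and $b_n$. The normalized range and midrange
$$\frac{X_{\nu_n:\nu_n}-X_{1:\nu_n}-2b_n}{a_n},\qquad\frac{X_{\nu_n:\nu_n}+X_{1:\nu_n}}{2a_n}$$
correspond to $-\log(w_1w_2)$ and $\frac12\log(w_1/w_2)$. For an i.i.d.\ sample and an independent geometric size, their limit df's are
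$$\int_0^\infty\frac{y^2\,dy}{(y^2+y+e^{-x})^2}\qquad\mbox{and}\qquad\frac1{1+e^{-2x}}$$
(Abd Elgawad et al., 2017, Example 3.5).

For the range, the set $\{w_1w_2\ge e^{-x}\}$ is admissible and not conic. Hence, for every $x$ and $\lambda>1$, there is a $\lambda$-locally i.i.d.\ sequence whose random range converges to a df that differs from the first formula at $x$. The index may be taken exactly geometric with mean $n$, by using $\nu_n=\lceil-T/\log(1-1/n)\rceil$ for $n\ge2$ in Lemma 2.4.

For the midrange, the set $\{w_1\le e^{2x}w_2\}$ is an admissible cone. By Theorem 2.1(c), the logistic formula remains correct for every $\lambda>1$, provided that $(ii)'$ holds and the pair of extremes converges.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Abd Elgawad, M. A., Elsawah, A. M., Qin, H. and Yan, T. (2017). Asymptotic generalized bivariate extreme with random index. arXiv:1701.04682.
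\item Aldous, D. J. (1978). Weak convergence of randomly indexed sequences of random variables. {\it Math. Proc. Cambridge Philos. Soc.} 83, 117--126.
\item Barndorff-Nielsen, O. (1964). On the limit distribution of the maximum of a random number of independent random variables. {\it Acta Math. Acad. Sci. Hungar.} 15, 399--403.
\item Berkes, I. and Horv\'ath, L. (2001). The logarithmic average of sample extremes is asymptotically normal. {\it Stochastic Process. Appl.} 91, 77--98.
\item Berti, P., Crimaldi, I., Pratelli, L. and Rigo, P. (2012). An Anscombe-type theorem. arXiv:1209.6473.
\item Bradley, R. C. and Pruss, A. R. (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. {\it Stochastic Process. Appl.} 119, 3300--3318.
\item Cheng, S., Peng, L. and Qi, Y. (1998). Almost sure convergence in extreme value theory. {\it Math. Nachr.} 190, 43--50.
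\item Fahrner, I. and Stadtm\"uller, U. (1998). On almost sure max-limit theorems. {\it Statist. Probab. Lett.} 37, 229--236.
\item Fernique, X. (1976). \'Evaluations de processus gaussiens compos\'es. In {\it Probability in Banach Spaces}, Lecture Notes in Math. 526, 67--83. Springer.
\item Galambos, J. (1987). {\it The Asymptotic Theory of Extreme Order Statistics}, 2nd ed. Krieger.
\item Hamza, K. and Klebaner, F. C. (2007). A family of non-Gaussian martingales with Gaussian marginals. {\it J. Appl. Math. Stoch. Anal.}, Article 92723.
\item Hoeffding, W. and Robbins, H. (1948). The central limit theorem for dependent random variables. {\it Duke Math. J.} 15, 773--780.
\item Kamps, U. (1995). {\it A Concept of Generalized Order Statistics}. Teubner.
\item Resnick, S. I. (1987). {\it Extreme Values, Regular Variation, and Point Processes}. Springer.
\item Silvestrov, D. S. and Teugels, J. L. (1998). Limit theorems for extremes with random sample size. {\it Adv. Appl. Probab.} 30, 777--806.
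\item van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.
\end{list}
\end{document}
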